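# Optimal Dynamic Controllability with Fuzzy Preferences: Hardness in General and a Short Proof for the Rectangular Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossi, Venable and Yorke-Smith (2006) state that optimal dynamic controllability of a simple temporal problem with uncertainty and semi-convex fuzzy preferences can be tested in time $O(n^5\ell)$, for $n$ variables and $\ell$ preference levels. We show that their algorithm can err in both directions, and that the problem is coNP-hard with two preference levels. Their bound is therefore false unless P = NP.

We then give short, self-contained proofs of two parts of their claim. Optimal strong controllability can be tested in time $O(n^3\ell)$ for their whole class. Optimal dynamic controllability can be tested in time $O(n^3\ell)$ for *rectangular* problems, in which the situations that can reach each preference level form a product of intervals. Time is integer-valued throughout. The dynamic algorithm also assumes positive contingent durations and Hunsberger's definition of a dynamic strategy.

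## 1. Introduction

An agent that schedules activities rarely controls all their durations, and rarely likes all feasible schedules equally. Simple Temporal Problems with Preferences and Uncertainty (STPPUs) were introduced by Rossi, Venable and Yorke-Smith (2006), henceforth RVY, to capture both facts. An STPPU is *optimally dynamically controllable* (ODC) if an agent that sees only the past can always do as well as one that knows every duration in advance. It is *optimally strongly controllable* (OSC) if a fixed timetable suffices.

The main result of RVY concerns semi-convex fuzzy preferences. It says that their algorithm Best-DC decides ODC, and otherwise finds the highest level of $\alpha$-dynamic controllability, in time $O(n^5\ell)$ (their Theorems 17–20). A companion result gives $O(n^3\ell)$ in the strong case (their Theorem 11).

Our aim was a simpler proof of the main result. **We do not prove it at full strength, because it does not hold as stated.** Best-DC gives a wrong answer on a problem with three variables, and no other algorithm meets the bound unless P = NP.

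The argument of RVY relies on the claim that the situations which can reach a given preference form a product of intervals. We call an STPPU *rectangular* when this is true. For rectangular problems with positive durations we prove their complexity claim, with a different algorithm and the better bound $O(n^3\ell)$. The algorithm runs a propagation in the style of Morris (2014) once per level, and starts each level from the bounds found at the level below. Its proof assumes no theorem on controllability and needs no merging of networks or strategies. We also prove the strong-case bound for the whole class of RVY.

Section 2 fixes the definitions, and Section 3 gives the counterexamples and the hardness result. Sections 4 and 5 treat strong and dynamic controllability. Section 6 discusses earlier work and Section 7 concludes. The proofs are collected in Appendix A.

## 2. Background

### 2.1 Simple Temporal Problems

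A Simple Temporal Problem (STP) has $n$ integer variables and constraints $a\le T_v-T_s\le b$ with $a,b\in\mathbb Z$. Its distance graph has an edge $s\to v$ of weight $c$ for each inequality $T_v-T_s\le c$.

We use the following facts (Dechter, Meiri, & Pearl, 1991). An STP is consistent iff this graph has no negative cycle. In that case, with $d$ the shortest-path distance, $T_v-T_s$ takes exactly the integer values in $[-d(v,s),d(s,v)]$ as $T$ ranges over the solutions. Consistency and $d$ can be computed in time $O(n^3)$.

### 2.2 Preferences and Uncertainty

In an STPPU each variable is *executable* or *contingent*. A contingent variable $C$ ends exactly one *contingent link*, which starts at an executable $A_C$. Nature picks its duration $\omega_C=T_C-T_{A_C}$ from the link's interval. In Section 5 we assume that these intervals contain only positive numbers. A *situation* $\omega$ is a choice of all durations. The remaining constraints are *requirements*.

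Every constraint assigns a preference to each element of its interval. The preference of a solution is the minimum over the constraints, and $opt(\omega)$ is the best preference of a solution with durations $\omega$.

As in the algorithms of RVY, there are finitely many levels $\alpha_1<\dots<\alpha_\ell$, where $\alpha_1$ is the least preference that occurs. The preference functions are *semi-convex*: the elements with preference at least $\alpha_i$ form an interval. These intervals define an STP $Q_i$, the *cut* at level $i$. Thus $Q_1$ is the problem with its preferences ignored. We count arithmetic operations and charge constant time for cutting one constraint.

Let $\Omega_1$ be the set of all situations. For $i\ge2$ let
$$\Omega_i=\{\omega : \text{some solution of } Q_i \text{ has durations }\omega\}.$$
We discard the levels $i\geq 2$ at which $Q_i$ is inconsistent, and write $\ell$ for the last remaining level.

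### 2.3 Controllability

A *strategy* $S$ maps each situation $\omega$ to a schedule $S(\omega)$ with durations $\omega$. The *history before $t$* of a schedule lists the links that end strictly before $t$, with their durations.

**Definition 1 (strong and dynamic strategies).** $S$ is *strong* if the times of the executables do not depend on $\omega$. It is *dynamic* if, whenever $S(\omega)$ and $S(\omega')$ have the same history before $t$, they schedule the same executables at $t$. □

This is the definition of Hunsberger (2009). RVY use an older wording: an executable with the same history in two schedules has the same time in both. Hunsberger showed that this wording admits advance knowledge of the future and makes the usual propagation rules unsound. The negative results of Section 3 hold under either wording.

**Definition 2 (controllability with preferences).** An STPPU is *$\alpha_m$-strongly controllable* ($\alpha_m$-SC), respectively *$\alpha_m$-dynamically controllable* ($\alpha_m$-DC), if it has a strong, respectively dynamic, strategy $S$ such that
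$$S(\omega)\text{ solves }Q_i\qquad\text{for all } i\le m\text{ and }\omega\in\Omega_i. \tag{1}$$
It is OSC, respectively ODC, if this holds with $m=\ell$. □

Condition (1) says that every $S(\omega)$ is a solution with preference at least $\min(\alpha_m,opt(\omega))$, which is the requirement of RVY.

## 3. Limits of the Polynomial Bound

### 3.1 Two Counterexamples

Let $B_i=\prod_C[l^i_C,u^i_C]$ be the smallest product of intervals containing $\Omega_i$. Then $\Omega_1=B_1\supseteq B_2\supseteq\dots\supseteq B_\ell$. For $i\ge2$ the factors of $B_i$ are the contingent intervals left by path consistency on $Q_i$, so they can be computed in time $O(n^3)$.

**Definition 3 (rectangular STPPU).** An STPPU is *rectangular* if $\Omega_i=B_i$ for every $i$. □

Theorem 6(1) of RVY asserts that every STPPU is rectangular. This is not so.

**Example 1.** Take one executable $A$ and two links $A\to C$ and $A\to D$, each with interval $[1,2]$ and constant preference 1. Require $D-C\in[-1,1]$, with preference 1 at 0 and $1/2$ elsewhere. The agent cannot influence the preference, so the problem is OSC and ODC.

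However, $\Omega_2=\{(1,1),(2,2)\}$, while $B_2=[1,2]^2$. The path-consistent cut at preference 1 has no solution in situation $(1,2)$. Hence Best-DC and its strong counterpart Best-SC both stop at their line 13 and deny optimal controllability. This contradicts Theorems 10, 13, 18 and 19 of RVY. □

Best-DC can also be wrong on rectangular problems. Its procedure Merge compares two levels on one pair of executables at a time, and does not propagate the result.

**Example 2.** Take executables $A,A',X,X'$ and the following constraints:

- links $A\to C$ and $A'\to C'$ with interval $[10,12]$, and preference 1 at 10 and $1/2$ elsewhere;
- requirements $C-X,\ C'-X'\in[0,10]$ with constant preference 1;
- requirements $X-A',\ X'-A\in[-3,3]$ with preference 1 on $[-3,1]$ and $1/2$ elsewhere.

Here $\Omega_2=\{(10,10)\}$, so the problem is rectangular. In any solution $X\ge A$ and $X'\ge A'$, so $|A-A'|\le3$ and all executables precede both contingent points. A successful dynamic strategy is therefore strong. Situation $(12,12)$ forces $(X-A)+(X'-A')\ge4$, whereas optimality in $(10,10)$ forces the same sum to be at most 2. The problem is not ODC.

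On the other hand, the following timetables $(A,A',X,X')$ control the two cuts separately.

| Cut | First | Second | Third |
|---|---|---|---|
| $Q_1$ | $(0,0,2,2)$ | $(0,1,2,3)$ | $(1,0,3,2)$ |
| $Q_2$ | $(0,0,0,0)$ | $(0,1,2,1)$ | $(1,0,1,2)$ |

Each pair of executables has the same difference in both rows of some column. So Merge finds no empty intersection, and Best-DC, as printed, reports ODC. □

### 3.2 Hardness

**Theorem 1.** *Deciding ODC is coNP-hard for semi-convex fuzzy STPPUs, even with two preference levels and all contingent intervals equal to $[1,2]$.*

Thus Theorem 20 of RVY would imply P = NP. In the reduction, Nature first reveals a truth assignment. If it satisfies all positive clauses of a formula, one chain of activities may run long, and a variable $X$ must be late. If it satisfies all negative clauses, another chain may run short, and $X$ must be early. The agent is in trouble exactly when both happen.

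## 4. Determining Optimal Strong Controllability and $\alpha$-Strong Controllability

The strong case needs no rectangularity. For an executable $v$, put $A_v=v$ and $\omega_v=l^1_v=u^1_v=0$. A timetable $\delta$ satisfies a requirement $T_v-T_s\le c$ of $Q_i$ in every situation of $\Omega_i$ iff
$$\delta_{A_v}-\delta_{A_s}\le c-M_i(s,v),\qquad\text{where } M_i(s,v)=\max_{\omega\in\Omega_i}(\omega_v-\omega_s). \tag{2}$$
Clearly $M_1(s,v)=u^1_v-l^1_s$. For $i\ge2$, with $d_i$ the distance function of $Q_i$, we show in the appendix that
$$M_i(s,v)=\min\{\,d_i(A_v,v)+d_i(s,A_s),\ \ d_i(s,v)+d_i(A_v,A_s)\,\}. \tag{3}$$
The algorithm accumulates the inequalities (2) for $i=1,2,\dots$ and stops when they become inconsistent.

**Theorem 2.** *For every semi-convex fuzzy STPPU, one can decide OSC and find the highest level of $\alpha$-SC, if there is one, in time $O(n^3\ell)$.*

## 5. Determining Optimal Dynamic Controllability and $\alpha$-Dynamic Controllability

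Throughout this section, contingent durations are positive. We say that a dynamic strategy $S$ *covers level $m$* if $S(\omega)$ solves $Q_i$ for all $i\le m$ and $\omega\in B_i$. Covering implies (1), and is the same as (1) for rectangular problems. Our algorithm finds the highest level that can be covered.

### 5.1 Algorithm Level-DC

At each level $i$ we keep a table $g_i$ of lower bounds, with one column for each variable. Each row $\sigma$ has a *base* $b(\sigma)$ and a set of situations $B_i(\sigma)$. There are two kinds of rows:

- for each variable $s$, a row $s$, with $b(s)=s$ and $B_i(s)=B_i$;
- for each contingent $C$, a row $C^*$, with $b(C^*)=A_C$ and $B_i(C^*)=\{\omega\in B_i:\omega_C=u^i_C\}$.

An entry records that $T_v-T_{b(\sigma)}\ge g_i(\sigma,v)$ is necessary in the situations of $B_i(\sigma)$. To *raise* an entry to a value is to replace it by the larger of the two.

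```
Level-DC
 1. for i = 1, ..., ℓ:
 2.   g_i(s,v) ← the lower bound on T_v − T_s in Q_i (−∞ if none)
 3.   g_i(C*,C) ← u^i_C, and g_i(C*,v) ← −∞ for v ≠ C
 4.   if i > 1: raise each g_i(s,v) to g_{i−1}(s,v)
 5.   if i > 1: raise each g_i(C*,v), v ≠ C,
                to min(g_{i−1}(C*,v), u^i_C + 1)
 6.   unmark all rows, then call Close(σ) for every row σ

Close(σ), at level i
 7. if σ is done, return; if σ is open, FAIL and halt
 8. mark σ open
 9. for each contingent C with A_C = σ:
10.   Close(C*)
11.   raise each g_i(σ,v) to min(g_i(C*,v), 0)                (R1)
12. while some x not yet scanned in this call has g_i(σ,x) ≥ 0:
13.   scan such an x with the largest g_i(σ,x)
14.   if g_i(σ,x) > 0:
15.     Close(x)
16.     raise each g_i(σ,v) to g_i(σ,x) + min(g_i(x,v), 0)    (R2)
17.   if x is contingent and σ is neither x nor x*:
18.     raise g_i(σ,A_x) to g_i(σ,x) − l^i_x                  (R3)
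19. mark σ done
```

The levels interact only through lines 4 and 5.

Scanning $x$ raises no entry of row $\sigma$ above $g_i(\sigma,x)$. Hence, as in Dijkstra's algorithm, a scanned entry never changes again. Other rows are read only after they are done. So a completed table is *closed*: none of R1–R3, under its stated conditions, can raise an entry. Moreover $g_i(x,x)\le0$, since otherwise Close($x$) would call itself and fail.

### 5.2 The Execution Algorithm

Suppose that levels $1,\dots,m$ have been completed. During an execution $T$, a variable that never occurs has time $+\infty$.

Let $\lambda(t)$ be the highest level that is still possible at time $t$. That is, $\lambda(t)$ is the largest $i\le m$ such that

- $l^i_C\le\omega_C\le u^i_C$ for every contingent $C$ with $T_C<t$, and
- $t\le T_{A_C}+u^i_C$ for every contingent $C$ with $T_C\ge t$.

These conditions hold for every $i\le\lambda(t)$. The function $\lambda$ is non-increasing, and $\lambda(t)\ge i$ for all $t$ when $\omega\in B_i$.

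**Definition 4 (holding).** Row $\sigma$ *holds* $v$ at level $i$ and time $t$ if
$$g_i(\sigma,v)>0,\qquad t<T_{b(\sigma)}+g_i(\sigma,v),\qquad\text{and } t\le T_C\text{ in case }\sigma=C^*.\quad\square$$

The execution rule is the following.

> Execute each executable at the first time $t\ge0$ at which no row holds it at level $\lambda(t)$.

### 5.3 Properties of Level-DC

Every entry is a necessary bound, and a failure exhibits a cycle of necessary precedences. This gives the first direction.

**Theorem 3.** *If some dynamic strategy covers level $m$, then Level-DC completes levels $1,\dots,m$.*

For the converse, we read a non-positive entry as a deadline. A variable misses a deadline only because some row holds it, and R2 then produces an earlier missed deadline.

**Theorem 4.** *If Level-DC completes levels $1,\dots,m$, then the execution rule defines a dynamic strategy that covers level $m$.*

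Together they give the corrected form of the main result of RVY.

**Theorem 5.** *On a semi-convex fuzzy STPPU with positive contingent durations, Level-DC runs in time $O(n^3\ell)$, and the problem is $\alpha_m$-DC for every level $m$ that it completes. If the problem is rectangular, it is $\alpha_m$-DC for no other level. In that case Level-DC decides ODC and finds the highest level of $\alpha$-DC, if there is one.*

Positive answers can thus be trusted without testing rectangularity. Rectangularity is automatic when there is only one contingent link. It also holds when every path-consistent cut is dynamically controllable, since every situation of $B_i$ then has a solution of $Q_i$. In particular, it holds for every problem that Best-DC declares ODC.

## 6. Related Work

The model, the notions of controllability with preferences, and the plan of visiting the cuts from the bottom up are due to RVY. Their dynamic proof relies on properties of the output of an external controllability algorithm. It then joins the strategies of adjacent levels through an analysis of Follow, Precede and Unordered cases. Here lines 4 and 5 take the place of Merge, and one execution rule serves all levels. Falda, Rossi and Venable (2010) embed STPPUs in conditional temporal problems with preferences. We know of no later proof or correction of the result of RVY.

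Our treatment of a single level comes from work without preferences. The starred rows are the waits of Morris, Muscettola and Vidal (2001). Rules R1–R3 are forms of the label-removal, no-case and upper-case, and lower-case and cross-case reductions of Morris and Muscettola (2005). The recursive Dijkstra search, with failure on a recursive cycle, is the idea of the cubic algorithm of Morris (2014).

Cairo and Rizzi (2017) gave a short completeness proof for problems without preferences by constructing a strategy explicitly. Theorem 4 is in the same spirit. What we add is the inheritance between levels, and an argument that remains valid when the level drops during execution.

Eliminating contingent variables as in (2) is the method of Vidal and Fargier (1999). Formula (3), a two-source case of transportation duality, adapts it to the sets $\Omega_i$.

Hardness is known for weak controllability (Morris & Muscettola, 1999) and for dynamic controllability with disjunctions or conditions (see Bhargava & Williams, 2019). Theorem 1 concerns dynamic controllability with neither feature.

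## 7. Summary and Future Work

With semi-convex fuzzy preferences, optimal strong controllability costs only a factor $\ell$ over the cubic bound for problems without preferences. The same holds for optimal dynamic controllability of rectangular problems with positive durations. Without rectangularity, the dynamic problem is coNP-hard already for two levels.

We have not determined its exact complexity. It would also be useful to find tractable classes that allow some dependence between durations, such as that of Example 1.

## Appendix A

### Proof of Theorem 1

Consider a CNF formula $\Phi$ whose clauses are $\bigvee_{j\in I_h}y_j$ and $\bigvee_{j\in J_h}\neg y_j$ for $h=1,\dots,k$, with $k\ge1$ and all clauses non-empty. Satisfiability of such formulas is NP-hard. Indeed, in an arbitrary CNF formula we can replace each $\neg y$ by a new variable $y'$, add $y\vee y'$ and $\neg y\vee\neg y'$, and repeat clauses to equalize the two counts. We build an STPPU that is ODC iff $\Phi$ is unsatisfiable.

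The executables are $Z$, $X$, $E_1,\dots,E_{k+1}$ and $L_1,\dots,L_{k+1}$. The links all have interval $[1,2]$ and constant preference 1. They are
$$Z\to Y_j\ \text{ for each variable } y_j,\qquad E_h\to C_{hj}\ \ (j\in I_h),\qquad L_h\to D_{hj}\ \ (j\in J_h).$$
We read the duration of $Y_j$ as $1+y_j$.

Put $H=3k+5$. Each condition below stands for a requirement with interval $[-H,H]$. Its preference is 1 where the condition holds and $1/2$ elsewhere, which is semi-convex.

- (a) $E_1-Z=5$, $\ L_1-Z=5$, and $3\le X-Z\le4$.
- (b) $C_{hj}-Y_j\le3h+2$ and $E_{h+1}-C_{hj}\ge1$, for $j\in I_h$.
- (c) $D_{hj}-Y_j\ge2h+3$ and $L_{h+1}-D_{hj}\le1$, for $j\in J_h$.
- (d) $E_{k+1}-X\le3k+1$ and $L_{k+1}-X\ge2k+2$.

Call a schedule *greedy* if $Z=0$, $X\in\{3,4\}$, $E_1=L_1=5$, and
$$E_{h+1}=1+\max_jC_{hj},\qquad L_{h+1}=1+\min_jD_{hj}.$$
Each step of either chain then has length 2 or 3, so $2h+3\le E_h,L_h\le3h+2$. A greedy schedule lies in $[0,H]$, and is therefore a solution with preference at least $1/2$.

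*Suppose that $\Phi$ is unsatisfiable.* Play greedily, with $X=4$ if $y$ satisfies all positive clauses and $X=3$ otherwise. This is dynamic under either wording: all $Y_j$ occur before time 3, and each chain step reacts to events of the preceding instant.

Let $\omega$ admit a schedule $G$ of preference 1, shifted so that $Z=0$. We must show that our schedule also has preference 1. By induction on $h$, our $E_h$ is no later than in $G$, and our $L_h$ is no earlier. Hence our schedule satisfies (a)–(c). For (d) there are two cases.

- If $X=3$, some $I_h$ has $Y_j=1$ for all its members. By (b), $E_{h+1}\le3h+4$, so $E_{k+1}\le3k+4$. Together with $L_{k+1}\ge2k+5$, this gives (d).
- If $X=4$, some negative clause is false, so some $J_h$ has $Y_j=2$ for all its members. By (c), $L_{h+1}\ge2h+6$, so $L_{k+1}\ge2k+6$. Together with $E_{k+1}\le3k+5$, this gives (d).

The problem is therefore ODC.

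*Suppose that $y$ satisfies $\Phi$.* Consider two situations in which each $Y_j$ has duration $1+y_j$.

- In $\omega^+$, each $C_{hj}$ has duration $1+y_j$ and each $D_{hj}$ has duration 2. The greedy schedule with $X=4$ has $E_h=L_h=3h+2$ and satisfies (a)–(d). Every schedule of preference 1 has $E_{k+1}-Z\ge3k+5$, and hence $X-Z=4$.
- In $\omega^-$, each $C_{hj}$ has duration 1 and each $D_{hj}$ has duration $1+y_j$. The greedy schedule with $X=3$ has $E_h=L_h=2h+3$ and satisfies (a)–(d). Every schedule of preference 1 has $L_{k+1}-Z\le2k+5$, and hence $X-Z=3$.

In a schedule of preference 1, no link ends before $Z$, and only the $Y_j$ end before $Z+6$. Under either wording, an optimal dynamic strategy must then give $Z$ the same time in both situations, and likewise $X$. This is impossible, so the problem is not ODC. □

### Proof of Theorem 2

We first prove (3). Write $p=A_v$, $q=A_s$ and $d=d_i$. The points $p,v,s,q$ lie in one connected component of the constraint graph. We may restrict attention to this component, in which all distances are finite.

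By definition, $M_i(s,v)$ is the maximum of $G_v+G_q-G_p-G_s$ over the solutions $G$ of $Q_i$. Pairing the positive and negative terms in the two possible ways gives "$\le$" in (3).

For the converse, note that $d(p,\cdot)$ and $d(s,\cdot)$ are solutions, by the triangle inequality. Solutions are closed under shifts and pointwise minima. Hence
$$G_x=\min\{d(p,x),\ \theta+d(s,x)\},\qquad\text{with }\theta=d(p,v)-d(s,v),$$
is a solution. It has $G_v=d(p,v)$, $G_p\le0$ and $G_s\le\theta$. Therefore
$$G_v+G_q-G_p-G_s\ \ge\ d(s,v)+G_q\ =\ \min\{d(s,v)+d(p,q),\ d(p,v)+d(s,q)\},$$
which proves (3).

The contingent constraints of $Q_i$ hold automatically on $\Omega_i$. So a timetable satisfies (1) iff it satisfies (2) for all requirements of $Q_1,\dots,Q_m$. These inequalities form an STP, in which we keep only the tightest bound on each ordered pair. Each level needs two all-pairs shortest-path computations and $O(n^2)$ further work. □

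### A Lemma on Dynamic Strategies

**Lemma 1 (used for Theorem 3).** *Let $S$ be dynamic, and let $\omega,\omega'$ differ only in that $\omega_C<\omega'_C$. Put $T=S(\omega)$ and $T'=S(\omega')$. Then $T'_v=T_v$ for every $v\ne C$ with $T_v\le T_C$.*

**Proof:** Let $t$ be the least value of $\min(T_x,T'_x)$ over the executables $x$ with $T_x\ne T'_x$, or $\infty$ if there are none. Suppose that $t\le T_C$.

A link that ends before $t$ in either schedule starts before $t$, and so starts at the same time in both. It is not the link of $C$, since that would give $T_C<t$. It therefore ends at the same time in both. The histories before $t$ agree, so the same executables are scheduled at $t$. This contradicts the choice of $t$.

Hence $t>T_C$, which proves the claim for executables. A contingent $v\ne C$ follows $A_v$ by the same duration in both schedules. □

### Proof of Theorem 3

Let $S$ cover level $m$, and let $i\le m$. Call an entry $g_i(\sigma,v)$ *valid* if $T_v-T_{b(\sigma)}\ge g_i(\sigma,v)$ whenever $T=S(\omega)$ and $\omega\in B_i(\sigma)$. We show by induction on the steps of the algorithm that all entries are valid. This is immediate for lines 2–4, and R2 follows by adding two valid inequalities.

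*Line 5 and R1.* If $g_i(C^*,v)$ is valid and $v\ne C$, then
$$T_v-T_{A_C}\ \ge\ \min\{g_i(C^*,v),\ \omega_C+1\}\qquad\text{for all }\omega\in B_i. \tag{4}$$
Indeed, either $T_v>T_C$, or by Lemma 1 we can increase $\omega_C$ to $u^i_C$ without moving $v$ or $A_C$. Line 5 is (4) at level $i-1$, applied to $\omega\in B_i(C^*)$. Rule R1 follows from (4) when $v\ne C$, and is trivial when $v=C$.

*R3.* Given $\omega\in B_i(\sigma)$, decrease $\omega_x$ to $l^i_x$. The new situation is in $B_i(\sigma)$, since $\sigma\ne x^*$. Its schedule $T^\circ$ therefore satisfies
$$T^\circ_{A_x}+l^i_x-T^\circ_{b(\sigma)}\ \ge\ g_i(\sigma,x)\ \ge\ 0.$$
Both $A_x$ and $b(\sigma)$ differ from $x$ and occur no later than $x$ in $T^\circ$. By Lemma 1 they have the same times in $S(\omega)$. So R3 preserves validity.

*No failure occurs.* Let $T$ be the schedule for the situation $(u^i_C)_C$, which belongs to every $B_i(\sigma)$. Along a call in line 15, the time $T_{b(\sigma)}$ strictly increases, by validity. Along a call in line 10, it is unchanged.

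A failure would give a cycle of calls. This cycle must use line 15, because line 10 leads only from unstarred rows to starred rows. The time would then increase strictly around a cycle, which is impossible. □

### Proof of Theorem 4

Both $\lambda(t)$ and the holds at time $t$ are determined by the events before $t$. By induction on time, two runs with the same history before $t$ have the same events before $t$. The rule is therefore dynamic. Fix a situation $\omega$ and its run $T$.

**Step 1: every variable occurs.** Let $i$ be the eventual value of $\lambda$. If $g_i(\sigma,x)>0$, then row $x$ was done before row $\sigma$, which was done no later than row $b(\sigma)$.

Suppose that some variables never occur, and among them take the $x$ whose row was done last at level $i$. Then $b(\sigma)$ occurs whenever $g_i(\sigma,x)>0$. If $x$ is executable, it is eventually not held, and so it occurs. If $x$ is contingent, then $g_i(x^*,x)\ge u^i_x>0$, so $A_x$ occurs and hence $x$ does. Both cases are contradictions.

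**Step 2: an executable $v$ is not held at time $T_v$ at any level $i\le\lambda(T_v)$.** Suppose that $\sigma$ holds it, and put $j=\lambda(T_v)$.

If $\sigma$ is unstarred, line 4 gives $g_j(\sigma,v)\ge g_i(\sigma,v)$. If $\sigma=C^*$, line 5 gives $g_j(\sigma,v)\ge\min\{g_i(\sigma,v),u^j_C+1\}$, while $T_v\le T_C$ gives $T_v\le T_{A_C}+u^j_C$ by the definition of $\lambda$. Either way $\sigma$ holds $v$ at level $j$ and time $T_v$, contrary to the execution rule.

**Step 3: no entry is violated.** For a triple $(i,\sigma,v)$ with $k=g_i(\sigma,v)$ finite, define its *deadline* $\tau=T_v-k$. Call the triple a *violation* if

- (V1) $\tau<T_{b(\sigma)}$;
- (V2) in case $\sigma=C^*$, we have $v\ne C$ and $T_v\le T_C$;
- (V3) $i\le\lambda(\max\{\tau+1,T_v\})$, and $\omega_v\ge l^i_v$ in case $v$ is contingent.

If $\omega\in B_i$ and $T$ breaks a lower bound of $Q_i$ on $T_v-T_s$, then $(i,s,v)$ is a violation. Every constraint consists of two such lower bounds, so it suffices to show that there are no violations.

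Suppose otherwise. Choose a violation with the least deadline, taking $v$ executable if there is a choice.

*Case 1: $v$ is executable and $k>0$.* Then $\sigma$ holds $v$ at level $i\le\lambda(T_v)$ and time $T_v$. This contradicts Step 2.

*Case 2: $v$ is contingent and $k\ge0$.* By (V2), $\sigma\ne v^*$. By (V1) and $g_i(v,v)\le0$, also $\sigma\ne v$. So R3 gives $g_i(\sigma,A_v)\ge k-l^i_v$.

Since $T_{A_v}\le T_v-l^i_v$, the triple $(i,\sigma,A_v)$ has deadline at most $\tau$ and inherits (V1)–(V3). As $A_v$ is executable, this contradicts our choice.

*Case 3: $k\le0$, and $k<0$ if $v$ is contingent.* Now $0\le T_v\le\tau$, and $T_v<\tau$ if $v$ is contingent. Put $s=b(\sigma)$, so that $T_s>\tau$. We claim that some row $\rho$ holds $s$ at time $\tau$, at a level $j$ with $i\le j\le\lambda(\tau)$.

- If $s$ is executable, take $j=\lambda(\tau)$ and use the execution rule.
- If $s$ is contingent, then $T_s\ge\tau+1$ and $i\le\lambda(\tau+1)$ give $\tau<T_{A_s}+u^i_s$. Take $j=i$ and $\rho=s^*$.

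We have $g_i(s,v)\ge k$, by R1 if $\sigma$ is starred. Line 4 gives $g_j(s,v)\ge k$, and then R2 gives $g_j(\rho,v)\ge g_j(\rho,s)+k$. Since $\rho$ holds $s$, the deadline $\tau'$ of $(j,\rho,v)$ satisfies
$$\tau'\ \le\ \tau-g_j(\rho,s)\ <\ \min\{\tau,\ T_{b(\rho)}\}.$$

This proves (V1) for the new triple. For (V2), if $\rho=C^*$ then $T_v\le\tau\le T_C$, and $v\ne C$ because a contingent $v$ has $T_v<\tau$. For (V3), we have $\max\{\tau'+1,T_v\}\le\tau$ and $j\le\lambda(\tau)$. Moreover a contingent $v$ ends before $\tau$, so $\omega_v\ge l^j_v$.

Thus $(j,\rho,v)$ is a violation with an earlier deadline, a contradiction. □

### Proof of Theorem 5

At each level, computing $Q_i$ and $B_i$ takes time $O(n^3)$. Each of the at most $2n$ rows is opened at most once, and costs $O(n^2)$ apart from its recursive calls. The total is $O(n^3\ell)$.

By Theorems 3 and 4, level $m$ is completed iff some dynamic strategy covers it. Covering implies (1) because $\Omega_i\subseteq B_i$, and is equivalent to (1) when $\Omega_i=B_i$ for all $i$. □
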